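# Stretched-Exponential Privacy Loss of Noisy-SGD under Step-Size Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Chien and Li (2025) bound the last-iterate privacy loss of projected Noisy-SGD for non-convex losses with $(L,\lambda)$-Hölder gradients. Their argument is unaffected if some steps are shortened. We ask what the freedom to shorten steps costs in privacy. Let $B=\eta LD^{1+\lambda}/\sigma^2$, where $\eta$ is the largest step size, $D$ the domain diameter and $\sigma^2$ the noise variance. In dimension $d$, the sample size needed for privacy under every schedule and at every horizon is
$$\exp\big(\Theta(B^{\,d/(d+1+\lambda)})\big).$$
The upper bound is a Gaussian DP guarantee that decays as $1/n$. The lower bound uses fixed losses, full batches and no clipping, and holds even if the step size may vary by only one percent. For a constant step size, in a regime where both bounds apply, polynomially many records in $B$ suffice in fixed dimension to make the membership advantage small.

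## 1 Introduction

Hiding the intermediate iterates of Noisy-SGD can stop its privacy loss from growing with the training time. This is well understood for smooth convex losses (Altschuler and Talwar, 2022). Chien and Li (2025) replaced both assumptions by Hölder continuity of the gradient. Their limiting Rényi bound, however, does not improve with the sample size $n$. For $\lambda=1$ it is at least $\alpha B$ at large horizons.

Mixing restores the dependence on $n$. The algorithm forgets its past after $e^{O(B)}$ natural time units, and composition over that period gives total variation $e^{O(B)}/n$. This route goes no further, since the mixing time can be $e^{\Theta(B)}$ already on an interval (Daeijavad and Asoodeh, 2026).

Both arguments inspect one update at a time, so both hold for every schedule $\eta_t\le\eta$. This suggests two questions. *What is the true privacy loss over the class of algorithms that the Hölder analysis covers? Can a public, data-independent schedule make the last iterate substantially less private than every constant step size?*

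### 1.1 Our Contributions and Analysis Overview

**Contributions.** We answer the first question up to a constant in the exponent, and the second in the affirmative. Put
$$B=\frac{\eta LD^{1+\lambda}}{\sigma^2},\qquad \gamma=\frac{d}{d+1+\lambda}.$$
Table 1 summarizes the results. For smooth losses on an interval, for example, the answer is $e^{\Theta(B^{1/3})}$.

*Table 1: Sample size for privacy at all horizons, with full batches and clipping norm $K=LD^\lambda$.*

| Analysis | Step sizes | Sample size |
|---|---|---|
| Chien and Li (2025) | $\eta_t\le\eta$ | bound does not vanish with $n$ |
| Mixing and composition | $\eta_t\le\eta$ | $e^{O(B)}$ suffices |
| Theorem 3.1 | $\eta_t\le\eta$ | $e^{O(B^\gamma)}$ suffices |
| Theorem 3.4 | $0.99\eta\le\eta_t\le\eta$ | $e^{\Omega(B^\gamma)}$ is necessary |
| Proposition 3.7, $\sigma=\eta K$ | constant | $B^{O(d)}$ suffices in total variation |

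**Analysis.** The sensitivity of an output event is controlled by the $L^1$ variation of its conditional probability, which is a martingale. Shifted divergence analysis partitions the domain into about $(B/k)^{d/(1+\lambda)}$ cells, within which transition laws overlap by $e^{-O(k)}$. Up to $e^{O(k)}$ times its next increment, the martingale therefore takes only that many values. We prove an inequality for nested convex polygons that limits the variation of such martingales. The two costs balance when $k=(B/k)^{d/(1+\lambda)}$, that is, when $k=B^\gamma$.

The same balance gives the lower bound. The domain has room for $h$ wells of depth $h$ when $h\asymp B^\gamma$. We shape their walls so that small dips in the step size open any prescribed type of wall. The schedule then acts as a program, and the program we run amplifies the bias of a data-dependent coin by $e^{\Omega(h)}$.

## 2 Preliminaries

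**The algorithm.** Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D$. From a data-independent $W_0\in\mathcal K$, iterate
$$W_{t+1}=\Pi_{\mathcal K}\Big[W_t-\frac{\eta_t}{b}\sum_{i\in S_t}\operatorname{clip}_K\nabla\ell_i(W_t)+\sigma\xi_t\Big],\qquad \xi_t\sim N(0,I).\tag{1}$$
The step sizes $\eta_t\in[0,\eta]$ and batches $S_t$ of size $b$ are fixed in advance. Full batch means $b=n$. We write $W_t'$ for the run on an adjacent dataset, in which one record is replaced.

**Assumptions on the loss.** We assume $\|\nabla\ell_i(x)-\nabla\ell_i(y)\|\le L\|x-y\|^\lambda$ with $\lambda\in[0,1]$, together with
$$\eta L\le\sigma^{1-\lambda},\qquad B\ge1.\tag{2}$$
For $\lambda=1$ the first condition is the usual $\eta\le1/L$. Define
$$r=\big(\sigma^2/(\eta L)\big)^{1/(1+\lambda)},\qquad \tau=\lceil D^{1-\lambda}/(\eta L)\rceil .$$
Then (2) says $\sigma\le r\le D$.

**Privacy notions.** Let $\Phi$ be the normal distribution function. The output is $\mu$-GDP if
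$$|\Phi^{-1}(\mathbb P(W_T\in A))-\Phi^{-1}(\mathbb P(W'_T\in A))|\le\mu$$
for all events $A$ and adjacent datasets. This implies $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$ (Dong, Roth and Su, 2022). The *overlap* of two laws is $1-\mathrm{TV}$. We use the standard inequalities $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ and $2\,\mathrm{TV}^2\le\mathrm{KL}\le D_\alpha$.

**Shifted divergence analysis.** We need the following instance of the method of Feldman et al. (2018), in the Hölder form due to Chien and Li.

**Lemma 2.1.** *Let $Q$ be the kernel of $\tau$ consecutive steps $x\mapsto\Pi_{\mathcal K}[x+v_t(x)+\sigma\xi_t]$ with $(\eta L,\lambda)$-Hölder drifts $v_t$. If $1\le k\le B$ and $\|x-y\|\le rk^{1/(1+\lambda)}$, then $D_2(Q(x,\cdot)\|Q(y,\cdot))\le8k$.*

*Proof.* Let $\rho=rk^{1/(1+\lambda)}$ and $m=\lceil\rho^{1-\lambda}/(\eta L)\rceil$. By (2), $m\le\min\{\tau,2\rho^{1-\lambda}/(\eta L)\}$. Shift the noise of the trajectory from $y$ so that after $j$ steps it is within $\rho(1-j/m)$ of the trajectory from $x$. Shifts of norm $\rho/m+\eta L\rho^\lambda\le2\eta L\rho^\lambda$ suffice. Composition and post-processing give $D_2\le4m(\eta L\rho^\lambda)^2/\sigma^2\le8k$. ∎

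## 3 Hidden-state privacy loss under step-size schedules

Auxiliary notation is local to each proof, and constants $c,C$ may change between lines.

### 3.1 The upper bound for arbitrary schedules

**Theorem 3.1.** *There is an absolute constant $C$ such that, under (2), for every schedule, batch sequence and horizon $T$, the iterate $W_T$ is $\mu$-GDP with*
$$\mu=\frac{K}{b\,LD^\lambda}\,\exp(CB^\gamma).$$
*The losses may also depend on $t$.*

The proof only uses Hölder continuity of the clipped gradients. Taking $\lambda=0$ and $L=2K$ therefore covers arbitrary losses when $2\eta K\le\sigma$, with $\gamma=d/(d+1)$.

We first state two lemmas, proved in Appendices A.1 and A.2. For $s\in(0,1]$, a compact interval $I$ and $f\ge0$, define
$$\mathcal C_I(f)=\sup\Big\{\int_If\,d\nu:\ \nu\ge0,\ \nu(J)\le|J|^s\text{ for every interval }J\Big\}.$$
This functional is monotone and subadditive in both $f$ and $I$.

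**Lemma 3.2 (Nested polygons).** *Let $V_0\le\dots\le V_m$ be convex piecewise affine functions on $I$, each with at most $N\ge1$ interior kinks. Then*
$$\sum_{i=1}^m\mathcal C_I(V_i-V_{i-1})\le(36/s)^N\,\mathcal C_I(V_m-V_0).$$

We apply it at many scales to approximations of the convex functions $a\mapsto\mathbb E(Y_t-a)_+$ of a martingale $Y$.

**Lemma 3.3 (Counting increments).** *Let $Y$ be a $[0,1]$-valued martingale with mean $y$. Let $k_*\ge2$, $e^{-k_*^3}\le\epsilon\le1$ and $N_k=\lceil k_*^{3/2}k^{-1/2}\rceil$. Suppose every $t$ in a finite set $\mathcal T$ satisfies:*

1. *$\mathbb E|Y_{t+1}-Y_t|\ge\epsilon$;*
2. *for each $k\ge k_*$, some set $A_{t,k}\subset[0,1]$ of at most $N_k$ points has $\mathbb E\operatorname{dist}(Y_t,A_{t,k})\le e^{10k}\epsilon$.*

*Then $|\mathcal T|\le e^{Ck_*}y/\epsilon$ for an absolute constant $C$.*

*Proof of Theorem 3.1.* Let $v_t,v_t'$ be the drifts of the two runs, so $\|v_t'-v_t\|\le2\eta K/b$. Run the chain with drifts $v_t+\theta(v_t'-v_t)$, $\theta\in[0,1]$, to which Lemma 2.1 applies. Let $p=p(\theta)=\mathbb P(W_T\in A)$ and
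$$\mu_0=\frac{2\eta K\sqrt\tau}{b\sigma}\le\frac{\sqrt{8B}\,K}{bLD^\lambda}.$$
The laws for different $\theta$ are equivalent, so we may assume $0<p<1$. We will show that
$$|p'(\theta)|\le\mu_0e^{CB^\gamma}p\sqrt{\log(1/p)}\qquad\text{when }p\le1/2.\tag{3}$$
In this range $p\sqrt{\log(1/p)}\le C\,\Phi'(\Phi^{-1}(p))$. Applying (3) to $A$ or its complement and integrating in $\theta$ then proves the theorem.

Count blocks backwards. Put $T_j=(T-j\tau)_+$, $g_j(x)=\mathbb P(W_T\in A\mid W_{T_j}=x)$ and $M_j=g_j(W_{T_j})$. The score of block $j$ is
$$Z_j=\sigma^{-1}\sum_{T_{j+1}\le t<T_j}\langle(v_t'-v_t)(W_t),\xi_t\rangle.$$
Given the past, it is centered and sub-Gaussian with variance proxy $\mu_0^2$. Differentiating the Gaussian likelihood of the points before projection gives
$$p'=\sum_j\mathbb E[M_jZ_j],\qquad \mathbb E[M_jZ_j]=\mathbb E[(M_j-M_{j+1})Z_j].$$
Let $m_j=\sup g_j/p\le1/p$. The entropy inequality for the density $M_j/p$ yields
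$$|\mathbb E[M_jZ_j]|\le\mu_0p\sqrt{2\log m_j}.\tag{4}$$
This disposes of the earliest block, which may be incomplete.

*The last blocks.* Let $Q$ be the kernel of a complete block $j$. Lemma 2.1 with $k=B$ and Cauchy–Schwarz give, for all $x,x'$,
$$g_{j+1}(x)^2\le e^{8B}Q(g_j^2)(x')\le e^{8B}m_jp\,g_{j+1}(x').$$
Since $\inf g_{j+1}\le p$, we get $m_{j+1}^2\le e^{8B}m_j$, and hence $\log m_j\le8B+2^{-j}\log(1/p)$.

Let $j_0$ be the least $j\ge0$ with $2^{-j}\log(1/p)\le B$. For $j<j_0$ we have $\log m_j\le9\cdot2^{-j}\log(1/p)$. By (4), these blocks contribute at most $C\mu_0p\sqrt{\log(1/p)}$.

*The distant past.* For $j\ge j_0$ put $y=e^{-9B}$, $f_j=yg_j/p$ and $Y_j=f_j(W_{T_j})$. Read in forward time, this is a $[0,1]$-valued martingale with mean $y$. It remains to prove
$$\sum_{j\ge j_0}|\mathbb E[(Y_j-Y_{j+1})Z_j]|\le\mu_0e^{CB^\gamma}y,\tag{5}$$
where the sum is over complete blocks. Any two rows of a block kernel overlap by at least $e^{-8B}/2$. Thus $|Y_j-Y_{j+1}|\le\operatorname{osc}f_j\le(1-e^{-8B}/2)^{j-j_0}$, and the terms with $j-j_0\ge e^{12B}$ sum to at most $C\mu_0y$.

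*The remaining blocks.* Let $\delta_j=\mathbb E|Y_j-Y_{j+1}|$. Truncating $Z_j$ at $10\sqrt B\mu_0$ bounds the $j$th term of (5) by $10\sqrt B\mu_0\delta_j+C\mu_0e^{-25B}$. The error terms sum to at most $C\mu_0y$, and the $\delta_j$ below $e^{-21B}$ sum to at most $Cy$. Divide the other indices into $O(B)$ classes $\epsilon\le\delta_j\le2\epsilon$ with $\epsilon\ge e^{-22B}$.

Set $k_*=(25B)^\gamma$. Since $\gamma\ge1/3$, we have $k_*^3\ge25B$. For $k_*\le k\le B$, the volumetric covering bound partitions $\mathcal K$ into at most
$$(25B/k)^{d/(1+\lambda)}=k_*(k_*/k)^{d/(1+\lambda)}\le N_k$$
cells of diameter at most $rk^{1/(1+\lambda)}$. For $k>B$ use a single cell.

Put $e(x)=\int|f_j-f_{j+1}(x)|\,dQ(x,\cdot)$, so that $\mathbb E\,e(W_{T_{j+1}})=\delta_j$. For $x,x'$ in one cell, integrating over the common part of their rows gives
$$|f_{j+1}(x)-f_{j+1}(x')|\le2e^{8k}\big(e(x)+e(x')\big).$$
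In each cell choose $x'$ with $e(x')$ within $\delta_j$ of its infimum there. The values $f_{j+1}(x')$ approximate $Y_{j+1}$ with mean error at most $6e^{8k}\delta_j\le e^{10k}\epsilon$. By Lemma 3.3, each class has $\sum\delta_j\le2e^{Ck_*}y$. Powers of $B$ are absorbed in $e^{CB^\gamma}$, so (5) and (3) follow. ∎

### 3.2 A matching lower bound with nearly constant step sizes

**Theorem 3.4.** *Fix $d\ge1$ and $\vartheta\in(0,1)$. There are $c,C>0$, depending only on $d$ and $\vartheta$, with the following property. Assume (2), let $\mathcal K$ be a ball of diameter $D$, let $K\ge LD^\lambda/2$, and let $C\le h\le cB^\gamma$.*

*For every $n$ there are an initial point, a horizon $T\le\tau e^{2h}$, a schedule $\eta_t\in[\vartheta\eta,\eta]$, and adjacent datasets whose full-batch outputs satisfy*
$$\mathrm{TV}(W_T,W_T')\ge\frac{0.99}{\lceil ne^{-ch}\rceil}.$$
*Every loss is one of two fixed positive multiples of a single function. The gradients are $(L,\lambda)$-Hölder and are never clipped.*

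The proof simulates an integer register with five operations:

- two *shifts*, $z\mapsto z\pm1$;
- two *moves*, $0\to1$ and $1\to0$, each fixing all other values;
- a *toss*, which sends $0$ to $1$ with some probability $\pi$ and otherwise does nothing.

The next lemma is proved in Appendix A.3.

**Lemma 3.5 (The schedule drives a register).** *In the setting of Theorem 3.4 there are constants $\kappa,c_1\in(0,1/4)$, a loss $\ell$ with $(L,\lambda)$-Hölder gradient of norm at most $K$, disjoint nonempty sets $R_z\subset\mathcal K$ for integers $|z|\le4h$, and a function $\pi:[0,1]\to[0,1]$ with $\pi(0)\le1/3$ and $\pi(1)\ge2/3$, such that the following holds.*

*Let a fraction $\theta$ of the records have loss $(1-4\kappa)\ell$ and the others have loss $\ell$. Each operation has a schedule in $[\vartheta\eta,\eta]$, independent of $\theta$, of length at most $Ch\tau e^h$. From any point of $R_z$ with $|z|\le3h$, this schedule performs the operation on the label $z$, up to total variation error $e^{-c_1h}$. The toss probability is $\pi(\theta)$.*

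*Proof of Theorem 3.4.* Conjugating a move by shifts gives a move between any two consecutive integers. We build programs $\mathsf P_j$ that fix every value outside $[-j,j+1]$, and send every value inside to $j+1$ with probability $f_j(\pi)$ and to $-j$ otherwise.

The program $\mathsf P_0$ is the move $1\to0$ followed by a toss, so $f_0(\pi)=\pi$. The AND version of $\mathsf P_{j+1}$ is:

1. Move $-j-1\to-j$ and $j+2\to j+1$.
2. Run $\mathsf P_j$, move $-j\to-j-1$, and run $\mathsf P_j$ again.
3. Move $-j\to-j-1$ and $j+1\to j+2$.

It has $f_{j+1}=f_j^2$. The OR version uses the move $j+1\to j+2$ in step 2 instead, and has $f_{j+1}=1-(1-f_j)^2$. The program $\mathsf P_m$ uses $O(m2^m)$ operations and values of modulus at most $2m+2$.

Let $n_0=\min\{n,\lceil e^{ch}\rceil\}$, and consider the fractions $\lfloor in/n_0\rfloor/n$ for $0\le i\le n_0$. Truncate $\pi$ to $[1/3,2/3]$. Its total increase is $1/3$, so two consecutive fractions $\theta,\theta'$ and some $x_0\in[1/3,2/3]$ satisfy
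$$\pi(\theta)\le x_0-\frac1{6n_0},\qquad\pi(\theta')\ge x_0+\frac1{6n_0}.$$
At level $j$ choose AND if $f_j(x_0)\ge1/2$, and OR otherwise. Then $f_j(x_0)$ stays in $[1/4,3/4]$.

In the coordinate $\log\frac{x}{1-x}$, the two maps have derivatives $2/(1+x)$ and $2/(2-x)$. Both are at least $1$ everywhere. Both are at least $10/9$ on $[1/5,4/5]$, which contains the $1/4$-neighborhood of $[1/4,3/4]$ in this coordinate. A distance $u$ from $f_j(x_0)$ therefore grows to at least $u+\min\{u,1/4\}/9$ at each level. After $m=O(1+\log n_0)$ levels,
$$f_m(\pi(\theta))\le0.001,\qquad f_m(\pi(\theta'))\ge0.999.$$

For $c$ small and $h$ large, $m\le h$ and $\mathsf P_m$ has at most $e^{c_1h/2}$ operations. Start in $R_0$ and concatenate their schedules. Then $T\le\tau e^{2h}$, and the total simulation error is at most $e^{-c_1h/2}\le0.001$. The outputs for $\theta$ and $\theta'$ are thus at distance at least $0.99$. The two datasets differ in at most $\lceil n/n_0\rceil\le\lceil ne^{-ch}\rceil$ records, and the triangle inequality supplies the adjacent pair. ∎

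Taking $h=cB^\gamma$ and combining the two theorems gives the characterization.

**Corollary 3.6.** *Fix $d$ and $\vartheta\in(0,1)$. Assume (2), full batches, $K=LD^\lambda$ and $B\ge C$. Take the worst case over domains, losses, initial points, horizons and schedules in $[\vartheta\eta,\eta]$. The sample size needed for $1$-GDP is $\exp(\Theta(B^\gamma))$. Above this size, the Rényi privacy loss of any fixed order is $n^{-2}\exp(\Theta(B^\gamma))$.*

A loss of this order occurs by time $\tau e^{O(B^\gamma)}$, long before the worst-case mixing time.

### 3.3 Constant step sizes

The schedule cannot be removed from Theorem 3.4. The following bound, proved in Appendix A.4, is not optimized.

**Proposition 3.7.** *With fixed losses, full batches and a constant step size $\eta$ satisfying $\eta K\le\sigma\le D$,*
$$\sup_T\mathrm{TV}(W_T,W_T')\le C_d\,(D/\sigma)^{14d+5}/n.$$

Take $K=LD^\lambda$ and $\sigma=\eta K\le D$. Then (2) holds and $B=D/\sigma$. Let $n=\lfloor e^{cB^\gamma}\rfloor$ with $c$ small. Every constant step size in $[0.99\eta,\eta]$ gives membership advantage $e^{-\Omega(B^\gamma)}$ at all horizons. Some schedule with values in the same interval gives advantage $0.99$.

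## 4 Related Works

Shifted divergences originate with Feldman et al. (2018), and Altschuler and Talwar (2022) used them to obtain convergent privacy loss. Chien and Li (2025) and Bravo, Flores-Mella and Guzmán (2025) extended the method to moduli of continuity. Asoodeh and Diaz (2023) treat arbitrary clipped losses by one-step contraction, with a contraction gap exponentially small in $D^2/\sigma^2$. Daeijavad and Asoodeh (2026) determine the exponential rate of mixing for smooth losses. Annamalai (2024) shows that hiding the state need not help for general non-convex losses.

Several of our ideas have predecessors in computation with limited memory. Hellman and Cover (1970) bound the testing power of time-invariant automata. Brody and Verbin (2010) and Steinberger (2013) bound the coin bias detectable by time-varying programs of bounded width. The induction in Lemma 3.2 is a geometric analogue of their width reduction, and its $(C/s)^N$ form was suggested by Chazelle's $s$-energy (2011). Those results concern finitely many states or agents, whereas here the effective number of states depends on the accuracy. For the $L^1$ variation of unrestricted martingales, see Neyman (2012).

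AND/OR amplification is classical (Moore and Shannon, 1956; Valiant, 1984). Directed transport by modulating a potential is the principle of Brownian ratchets (Reimann, 2002). Our escape estimates are discrete-time versions of Freidlin–Wentzell arguments. Proposition 3.7 uses the standard passage from a Ritt resolvent condition to differences of powers (Nagy and Zemánek, 1999).

## 5 Conclusions and Open problems

Over the algorithms covered by the Hölder shifted divergence analysis, the critical sample size is $\exp(\Theta(B^{d/(d+1+\lambda)}))$. Any analysis that beats this rate under the same loss assumptions must use more about the schedule than its range.

**Natural schedules.** Our schedule oscillates, and it is designed for the loss and for $n$. We do not know the answer for monotone or random schedules.

**Growing dimension.** The constant in Theorem 3.1 is absolute, but $B^\gamma\asymp B$ once $d\ge\log B$. The improvement over mixing is therefore a low-dimensional effect. The constants in Theorem 3.4 depend on $d$.

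**Subsampling.** Theorem 3.1 treats the batch sequence as public, and does not include amplification from hiding it.

## A Appendix

### A.1 Proof of Lemma 3.2

Write $I=[x_-,x_+]$, and let $c_N$ be the constant obtained below for $N$ kinks.

*One kink.* Each $f=V_i-V_{i-1}$ has at most two interior nodes. It is a nonnegative combination of its nodal hat functions, and the support $J$ of each hat contains an endpoint of $I$. A hat $\phi$ of height one therefore satisfies
$$\mathcal C_I(\phi)\le|J|^s\le2\int_I\phi(a)\operatorname{dist}(a,\partial I)^{s-1}da.$$
By subadditivity, $\mathcal C_I(f)\le2\int_If\operatorname{dist}(\cdot,\partial I)^{s-1}$, and these integrals telescope. The measure $\frac s2\operatorname{dist}(a,\partial I)^{s-1}da$ on $I$ is admissible in the definition of $\mathcal C_I$. So $c_1=4/s$ works.

*Induction.* Let $N\ge2$. Let $H_i$ be the convex hull of the interior kinks of $V_i$, or any interior point if there are none. Split the indices greedily into maximal consecutive runs $1,\dots,Q$, in each of which the $H_i$ have a common point.

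Splitting $I$ at that point leaves each function of the run with at most $N-1$ interior kinks on either side. The increments inside a run thus cost at most $2c_{N-1}\mathcal C_I(V_{\rm last}-V_{\rm first})$.

Let $i$ be the first index of run $q+1$. Pairwise intersecting intervals have a common point, so some $j$ in run $q$ has $H_j\cap H_i=\emptyset$. By symmetry assume that $H_j$ lies to the left, and choose $a$ between the two. Let $Z_q$ interpolate $V_j$ linearly at $x_-,a,x_+$. It is convex, has at most one kink, and lies above $V_j$.

On $[a,x_+]$ we have $Z_q=V_j\le V_i$. On $[x_-,a]$ both $Z_q$ and $V_i$ are affine, and $Z_q\le V_i$ at the endpoints. Hence $V_j\le Z_q\le V_i$.

Put $Z_0=V_0$ and $Z_Q=Z_{Q+1}=V_m$. The $Z_q$ increase. Run $q$, together with the next function, lies between $Z_{q-1}$ and $Z_{q+1}$. Applying the one-kink case to $Z_1,\dots,Z_{Q-1}$, the total cost is at most
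$$(2c_{N-1}+1)\sum_{q=1}^Q\mathcal C_I(Z_{q+1}-Z_{q-1})\le3c_{N-1}\cdot2(c_1+2)\,\mathcal C_I(V_m-V_0).$$
So $c_N=(36/s)c_{N-1}$ works. ∎

### A.2 Proof of Lemma 3.3

Let $U_t(a)=\mathbb E(Y_t-a)_+$ for $a\in\mathbb R$. These convex functions increase with $t$. Their differences are $1$-Lipschitz, vanish outside $[0,1]$, and are at most $y$. Integration by parts gives
$$\mathbb EF(Y_{t'})-\mathbb EF(Y_t)=\int(U_{t'}-U_t)\,dF'\tag{6}$$
when $F$ is a difference of convex functions.

Call a set of consecutive elements of $\mathcal T$ a *$\Delta$-group* if $\|U_{\rm last}-U_{\rm first}\|_\infty\le\Delta$. Thus $\mathcal T$ is a $y$-group. Put $e_k=e^{10k}\epsilon$ and $\Delta_k=e^{C_0k}\epsilon$, where $C_0\ge10$ is chosen below.

**Step 1: a $\Delta_{k_*}$-group has at most $e^{Ck_*}$ elements.** Write $\Delta=\Delta_{k_*}$ and $N=N_{k_*}$, and let $A$ be the approximating set at the first time. The derivative of $\operatorname{dist}(\cdot,A)$ jumps upward only at $A$, by $2$. By (6), $\mathbb E\operatorname{dist}(Y_t,A)\le3N\Delta$ throughout the group.

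Take $F''=1/(\epsilon+\operatorname{dist}(\cdot,A))$. By (6), $\mathbb EF(Y_t)$ is nondecreasing and grows by at most $2N\Delta\log(1+1/\epsilon)$ over the group. For $t$ in the group, with $\delta=\mathbb E|Y_{t+1}-Y_t|\ge\epsilon$, Taylor's formula and Cauchy–Schwarz give
$$\mathbb EF(Y_{t+1})-\mathbb EF(Y_t)\ge\frac12\,\mathbb E\frac{(Y_{t+1}-Y_t)^2}{\epsilon+\operatorname{dist}(Y_t,A)+|Y_{t+1}-Y_t|}\ge\frac{\delta^2}{2(\epsilon+3N\Delta+\delta)}\ge\frac{\epsilon^2}{10N\Delta}.$$
The group thus has at most $1+CN^2k_*^3(\Delta/\epsilon)^2\le e^{Ck_*}$ elements.

**Step 2: splitting a group.** Let $k\ge k_*$, $N=N_k\le2k$, $\Delta=\Delta_k$ and $\Delta\le\Delta'\le\Delta_{2k}$. We claim that a $\Delta'$-group splits into at most $3G_k\Delta'/\Delta$ many $\Delta$-groups, where
$$G_k=CNk_*^3\,(36eC_0k/N)^N$$
and this $C$ does not depend on $C_0$.

Split greedily, and let $t_1<\dots<t_m$ be the first times of the parts. Then $\|U_{t_{i+1}}-U_{t_i}\|_\infty>\Delta$. Rounding $Y_{t_i}$ to $A_{t_i,k}$ gives a convex piecewise affine $\hat U_i$ with at most $N$ kinks, within $e_k$ of $U_{t_i}$. The functions $V_i=\hat U_i+2ie_k$ satisfy
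$$V_{i+1}-V_i\ge U_{t_{i+1}}-U_{t_i},\qquad V_m-V_1\le\Delta'+2me_k.$$

Cover $[0,1]$ by at most $CNk_*^3$ intervals $J$, each with either $|J|\le2\epsilon$ or $\operatorname{dist}(J,A_{t_1,k})\ge|J|$. Dyadic intervals growing away from the points of $A_{t_1,k}$ do this.

On each $J$, every $U_{t_{i+1}}-U_{t_i}$ is $(8\Delta'/|J|)$-Lipschitz. For short intervals this is immediate. For the others, $\hat U_1$ is affine on the tripled interval, so $U_{t_i}-\hat U_1$ is convex there and bounded in modulus by $2\Delta'$. Its slopes on $J$ are then at most $4\Delta'/|J|$ in modulus.

Take $s=N/(C_0k)$. For each $i<m$, some $J$ contains a subinterval of length $|J|\Delta/(16\Delta')$ on which $V_{i+1}-V_i\ge\Delta/2$. Testing with a multiple of Lebesgue measure there, and using $(\Delta/\Delta')^s\ge e^{-N}$, gives
$$|J|^{-s}\mathcal C_J(V_{i+1}-V_i)\ge e^{-N}\Delta/32.$$
On the other hand, $|J|^{-s}\mathcal C_J(V_m-V_1)\le\Delta'+2me_k$. Applying Lemma 3.2 on every $J$ and summing yields
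$$(m-1)\Delta\le G_k(\Delta'+2me_k).$$
Since $G_k\le2Ck^4(18eC_0)^{2k}$, a large absolute $C_0$ ensures $4G_ke_k\le\Delta$. Then $m\le2+2G_k\Delta'/\Delta$, which proves the claim.

**Step 3: all scales.** Starting from $\mathcal T$, apply Step 2 at the levels $k=2^ik_*$ with $\Delta_k\le y$, in decreasing order. There are $O(\log k_*)$ of them, because $\epsilon\ge e^{-k_*^3}$. The ratios $\Delta'/\Delta$ telescope, and
$$\sum_i\log(3G_{2^ik_*})\le C\sum_i\big[\log k_*+(1+2^{-i/2}k_*)(1+i)\big]\le Ck_*.$$
With Step 1 this gives $|\mathcal T|\le e^{Ck_*}\max\{1,y/\epsilon\}$. If $\mathcal T$ is nonempty then $\epsilon\le2y$, which finishes the proof. ∎

### A.3 Proof of Lemma 3.5

Constants here depend only on $d$ and $\vartheta$. We may assume $\vartheta\ge1/2$. Set
$$\kappa=\frac{1-\vartheta}{400},\qquad a=\frac\kappa{100},\qquad H_j=\frac12+20\kappa(9-j),\qquad\beta_j=\frac1{2H_j}\quad(1\le j\le9).$$
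Then $\beta_1\ge1-320\kappa$, $\beta_{j+1}-\beta_j\ge14\kappa$ and $\beta_9=1$. Choose widths $w_j$ and durations $t_j$, in the order $w_1,t_1,\dots,w_8,t_8$, so that
$$64(1+t_1+\dots+t_{j-1})\le aw_j^2,\qquad t_j=w_j^2/a.\tag{7}$$
A wall of width $w_j$ will respond to a dip of duration $t_j$, and will be almost unaffected by the shorter dips.

**The landscape.** Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\chi'\le2$ in between. Well $i\in\mathbb Z$ sits at $s_i\in\mathbb R$, with $s_0=0$, and has two walls $(i,\pm)$.

The walls $(\text{even},+)$, $(\text{even},-)$, $(\text{odd},-)$, $(\text{odd},+)$ have types $1,2,3,4$. The four exceptions are $(0,+),(1,+),(2,-),(1,-)$, which have types $5,6,7,8$. A wall of type $j$ has profile $H_j\chi(\pm(s-s_i)/w_j)$.

Let $s_{i+1}-s_i$ be the sum of the widths of $(i,+)$ and $(i+1,-)$. Define $u$ by letting $u(0)=0$ and $u'$ be the sum of the derivatives of all profiles. Since $H_1+H_4=H_2+H_3$, the function $u$ is bounded, as are its derivatives.

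Take a back-and-forth lattice path through a cubic grid, round its corners with a fixed smooth template, and dilate by a large constant. In a ball of diameter $E\ge C$, this gives a unit-speed curve $\Gamma$ of length at least $cE^d$, with a tubular neighborhood of radius $5$ inside the ball. There let $s(x)$ be the arclength coordinate of the nearest point, measured from the middle of $\Gamma$, and let $q(x)$ be the distance to $\Gamma$. We have $\nabla s\perp\nabla q^2$ and $\frac12\le\|\nabla s\|\le2$, and the derivatives of $s$ and $q^2$ are bounded. For $d=1$, $q=0$.

If $E^d\ge Ch$, the curve holds all wells $|i|\le9h$ with room to spare. Let $\Omega$ be the corresponding part of $\{q\le3\}$. On $\Omega$ define
$$\Psi=u(s)+q^2.$$
A *barrier* $V$ is either a wall profile composed with $s$, of height $H=H_j$, or the function $q^2$, with nominal height $H=4$. Every barrier satisfies
$$\langle\nabla V,\nabla\Psi\rangle=\|\nabla V\|^2\quad\text{on }\Omega.\tag{8}$$
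Extend $\Psi$ and the barriers to $\mathbb R^d$ by a smooth cutoff that equals $1$ on $\Omega$ and is supported in the tube. Their $C^2$ norms remain bounded by a constant.

**Scaling.** For a large constant $C_1$, put
$$\rho=C_1rh^{1/(1+\lambda)},\qquad\ell(x)=\frac{\sigma^2h}{\eta}\Psi(x/\rho),\qquad\Delta=\frac{\sigma^2h}{\rho^2}.$$
The rescaled ball has $E^d=C_1^{-d}(B/h)^{d/(1+\lambda)}$, which is at least $Ch$ when $h\le cB^\gamma$. The Hölder constant of $\nabla\ell$ is at most $CL/C_1\le L$, and $\|\nabla\ell\|\le CL\rho^\lambda/C_1\le K$. By (2), $\Delta\le C_1^{-2}$ and $1/\Delta\le C_1^2h\tau$.

The rescaled iterates $X_t=W_t/\rho$ obey
$$X_{t+1}=\Pi\big[X_t-\Delta\beta(t)\nabla\Psi(X_t)+\sqrt{\Delta/h}\,\xi_t\big],\qquad\beta(t)=(1-4\kappa\theta)\eta_t/\eta.$$
One step counts as time $\Delta$. Below, $o(1)$ tends to zero as $h\to\infty$ and $\Delta\to0$, uniformly in everything else. It is made small by enlarging $C_1$ and the lower bound on $h$.

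**Instructions.** A *period* has nine phases, of durations $t_1,\dots,t_9$ rounded up to whole steps. To define $t_9$, let $g>0$ be a constant lower bound for $\|\nabla V\|^2$ on $\Omega\cap\{a\le V\le H-a\}$, over all barriers. Put $\nu=\kappa g/12$ and $t_9=2a/\nu$.

In phase $9$, $\eta_t=\eta$. In phase $j\le8$, $\eta_t/\eta$ is one of $\beta_j-\kappa$, $\beta_j+\kappa$ and $\beta_j+5\kappa$. These values lie in $[\vartheta,1]$, and $|\beta(t)-\beta_j|\le5\kappa$ in every phase $j$.

Type $j$ is *open* if $\beta(t)\le\beta_j-\kappa$ in phase $j$, and *closed* if $\beta(t)\ge\beta_j+\kappa$ there. The first setting opens it and the third closes it, for every $\theta$. The middle setting closes it for $\theta=0$ and opens it for $\theta=1$. An *instruction* consists of $2\lceil e^h\rceil$ identical periods.

For $i\le i'$, consider the three barriers $(i,-)$, $(i',+)$ and $q^2$. Let $\mathrm{core}[i,i']$ be the part of $\Omega$ where all three are at most $20a$. Let $\mathrm{basin}[i,i']$ be the part where each is below $H-a$. Write $\mathrm{core}[i]=\mathrm{core}[i,i]$. We only use indices of modulus at most $8h$.

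**Claim 1 (Confinement).** *Suppose $(i,-)$ and $(i',+)$ are closed. Start a period in $\mathrm{core}[i,i']$ and run between $e^h$ and $2\lceil e^h\rceil$ periods. With probability at least $1-e^{-ch}$, the chain stays in $\mathrm{basin}[i,i']$ and ends in $\mathrm{core}[i,i']$.*

*Proof.* Let $V$ be one of the three barriers. Put $\zeta=\beta_j+\kappa/2$ for a wall of type $j$, and $\zeta=1/4$ for $q^2$. In both cases $1/4\le\zeta\le1$ and $2\zeta H\ge1+\kappa/2$.

The cutoff gives $V\circ\Pi=V$. By Taylor's formula and (8), for $X_t\in\Omega$,
$$V(X_{t+1})-V(X_t)\le-\Delta\beta\|\nabla V\|^2+\sqrt{\Delta/h}\,\langle\nabla V,\xi_t\rangle+C\Delta^2+C(\Delta/h)\|\xi_t\|^2.$$
A Gaussian integral then gives
$$\mathbb E_te^{2h\zeta(V(X_{t+1})-V(X_t))}\le\exp\big(h\Delta[2\zeta(\zeta-\beta)\|\nabla V\|^2+o(1)]\big).\tag{9}$$

For a wall of type $j$, call the phases before $j$ *early*. For $q^2$, no phase is early. In early phases the bracket in (9) is at most $32/w_j^2+o(1)$. In the other phases $\beta\ge\zeta+\kappa/2$, so the bracket is at most $-3\nu+o(1)$ when $a\le V\le H-a$.

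Let $\varphi_0=0$. In early phases let $\varphi_{t+1}=\varphi_t+64\Delta/w_j^2$, and otherwise let $\varphi_{t+1}=(\varphi_t-\nu\Delta)_+$. By (7) and the choice of $t_9$, $0\le\varphi_t\le a$. Put $G_t=\exp(2h\zeta V(X_t)-h\varphi_t)$.

In the basin, where $V\ge a$, the bounds above give $\mathbb E_tG_{t+1}\le(1-\Delta)G_t$. Where $V<a$, we have $G_t\le e^{2ha}$ and $\mathbb E_tG_{t+1}\le e^{Ch\Delta}G_t$. Thus, before the exit time $\varrho$ from the basin,
$$\mathbb E_tG_{t+1}\le(1-\Delta)G_t+\Delta e^{4ha}.$$
Since $G_0\le e^{40ha}$, at the final step $t$ we obtain
$$\mathbb EG_{t\wedge\varrho}\le Ce^{h(1+4a)},\qquad\mathbb E[G_t;\varrho>t]\le2e^{4ha}.$$

The probability of any step longer than $1$ is at most $C\Delta^{-1}e^{h-ch/\Delta}\le e^{-h}$. Without such a step, $X_\varrho\in\Omega$, and one of the three barriers has $G_\varrho\ge e^{h(1+\kappa/2-3a)}$. Ending in the basin but outside the core forces one of them to have $G_t\ge e^{9ha}$. Markov's inequality bounds both events by $e^{-ch}$. ∎

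**Claim 2 (Steering).** *Let $z$ be a piecewise smooth path in a basin, starting at $X_0$, with bounded speed and lasting a bounded number of periods. Define its action by $I=\frac12\int\|\dot z+\beta\nabla\Psi(z)\|^2$. There is a law $\omega$, depending only on the endpoint and duration of $z$ and supported within $h^{-1/4}$ of the endpoint, such that*
$$\mathrm{KL}(\omega\,\|\,\mathrm{Law}(X_{\rm end}))\le h(I+o(1)).$$

*Proof.* Let $\Xi_t=\sqrt{\Delta/h}\sum_{j<t}\xi_j$. Add an adapted drift that makes the chain equal to $z(t\Delta)+\Xi_t$, and switch it off when $\|\Xi_t\|$ first exceeds $h^{-1/4}$. The shift at one step is the integral of $\dot z+\beta\nabla\Psi(z)$ over that step, plus $O(\Delta(\Delta+h^{-1/4}))$.

By Cauchy–Schwarz, the controlled path law has relative entropy at most $h(I+o(1))$. The event $\max_t\|\Xi_t\|\le h^{-1/4}$ has probability $1-o(1)$. Conditioning on an event of probability $p$ turns a relative entropy $x$ into at most $(x+1)/p+\log(1/p)$. Take $\omega$ to be the conditioned law of the endpoint. ∎

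We use two kinds of path.

*Descent.* From a point of a basin lying over a wall of well $i$, follow $\dot z=-\beta\nabla\Psi\pm a'\nabla s$ until $s=s_i$, with the sign directed towards $s_i$. For a small constant $a'$, this takes bounded time and has action $O(a')$. Then follow the gradient flow until $q$ is tiny, and move straight to $\Gamma(s_i)$ in unit time. The total action can be made at most $a$. Waiting at $\Gamma(s_i)$ is free.

*Ascent.* During phase $j$, climb a wall of type $j$ along $\Gamma$ at speed $\beta|u'|+a/w_j$. This takes time at most $t_j$. Its action is
$$\frac12\int\frac{(2\beta|u'|+a/w_j)^2}{\beta|u'|+a/w_j}\,ds\le2\beta H_j+a,$$
which is at most $1-\kappa+a$ if the wall is open.

**Shifts and moves.** All failure probabilities in the rest of the proof are at most $e^{-ch}$. If both walls of well $i$ are closed, an instruction maps $\mathrm{core}[i]$ to itself by Claim 1.

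Suppose instead that $(i,+)$ is open and that $(i,-)$ and $(i+1,\pm)$ are closed. From $\mathrm{core}[i]$, the chain stays in $\mathrm{basin}[i,i+1]$. Every point of this basin is joined to $\Gamma(s_{i+1})$ by a path of action at most $1-\kappa+3a$, lasting a bounded number of periods. By Claim 2, each such stretch of time ends in $\mathrm{core}[i+1]$ with probability at least $e^{-h(1-\kappa/2)}$.

The first half of the instruction contains $ce^h$ stretches, so one of them succeeds. From then on Claim 1 applies to well $i+1$, and the instruction ends in $\mathrm{core}[i+1]$. Leftward motion is symmetric.

Put $R_z=\rho\cdot\mathrm{core}[2z]$. Each shift or move consists of two instructions, which open the types below and close all others.

| Operation | First instruction | Second instruction |
|---|---|---|
| $z\mapsto z+1$ | 1, 5 | 4, 6 |
| $z\mapsto z-1$ | 2, 7 | 3, 8 |
| $0\to1$ | 5 | 6 |
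| $1\to0$ | 7 | 8 |

**The toss.** Use four instructions, again closing all types not mentioned:

1. all types closed;
2. type $5$ at its middle setting;
3. all types closed;
4. type $6$ open.

Even wells other than $0$ are unaffected, so consider a start in $\mathrm{core}[0]$.

The first instruction erases the starting point. Indeed, any two points of $\mathrm{basin}[0,0]$ descend to $\Gamma(s_0)$ in a common bounded number of periods. Claim 2 gives a single law $\omega$ whose relative entropy to both endpoint laws is at most $h(a+o(1))$. By Jensen's inequality, their Hellinger affinity is at least $e^{-h(a+o(1))}$. Their overlap is at least half its square, hence at least $e^{-3ah}$. With $ce^h$ attempts and Claim 1, the two chains can be coupled to coincide by the end of the instruction.

The second instruction ends in $\mathrm{core}[0,1]$ by Claim 1. During the first half of the third, descent and Claim 2 bring the chain to $\mathrm{core}[0]$ or $\mathrm{core}[1]$, and Claim 1 makes it end there. The fourth carries $\mathrm{core}[1]$ to $\mathrm{core}[2]$ and preserves $\mathrm{core}[0]$.

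Define $\pi(\theta)$ as the probability of ending in $\mathrm{core}[2]$ from $\Gamma(s_0)$. By the coupling, it is valid up to $e^{-ch}$ for every start in $\mathrm{core}[0]$. The middle setting is closed at $\theta=0$ and open at $\theta=1$, so $\pi(0)\le e^{-ch}$ and $\pi(1)\ge1-e^{-ch}$. Each operation takes at most $Ce^h/\Delta\le Ch\tau e^h$ steps. ∎

### A.4 Proof of Proposition 3.7

Constants here depend on $d$. Let $\Lambda=D/\sigma$, and let $P$ be the one-step kernel for an interpolated drift $v$, so that $\|v\|\le\sigma$. Put $g_t=P^{T-t}1_A$, $Y_t=g_t(W_t)$ and $\delta_t=\mathbb E|Y_{t+1}-Y_t|$.

Any two rows of $P$ overlap by at least $e^{-5\Lambda^2}/2$, and one-step scores have variance proxy at most $4/n^2$. Argue as for (5), with $T_0=e^{C\Lambda^2}$ and the scores truncated at $C\Lambda/n$. This gives
$$|p'(\theta)|\le\frac{C\Lambda}{n}\Big(1+\sum_{t\ge T-T_0}\delta_t\Big).\tag{10}$$

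Partition $\mathcal K$ into $N\le C\Lambda^{2d}$ cells, on each of which $x+v(x)$ varies by at most $c\sigma/\Lambda$. For $x,x'$ in one cell, the Gaussian likelihood ratio shows that their rows overlap by at least $1/2$, and that $Pf(x')\le2Pf(x)+1/T_0$ for $0\le f\le1$.

Fix $x_i$ in cell $i$. The two numbers $P(g_{t+1}-g_t(x_i))_\pm(x)$ are equal at $x=x_i$. Throughout the cell, the larger is therefore at most four times the smaller plus $3/T_0$. For every $x$, twice the smaller equals $P|g_{t+1}-g_t(x_i)|(x)-|g_t(x)-g_t(x_i)|$. Hence
$$\delta_t\le5\sum_i\big(\mathbb E|Y_{t+1}-g_t(x_i)|-\mathbb E|Y_t-g_t(x_i)|\big)+6/T_0.$$
Telescoping, with operator norms taken on bounded functions, gives
$$\sum_{t\ge T-T_0}\delta_t\le CN\Big(1+\sum_{t\le T_0}\|P^{t+1}-P^t\|\Big).\tag{11}$$

We next show that
$$\|(z-P)^{-1}\|\le CN^3/|z-1|\qquad(1<|z|\le2).\tag{12}$$
Let $\|g\|_\infty=1$, $\epsilon=\|(z-P)g\|_\infty$ and $\omega=\arg z\in[-\pi,\pi]$. We may assume $\epsilon\le1/2$. Since $|z|-1\le\epsilon$, it suffices to prove $|\omega|\le CN^3\epsilon$.

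Start the chain at a point $x$ with $|g(x)|\ge1-\epsilon$. From $\|P^tg-e^{it\omega}g\|_\infty\le2t\epsilon$ we get $\mathbb E|g(W_t)-e^{it\omega}g(x)|^2\le(2+4t)\epsilon$. If the laws at times $t,t'\ge1$ have overlap $o$, it follows that
$$o\,|e^{it\omega}-e^{it'\omega}|^2\le C(t+t')\epsilon.\tag{13}$$

With constant probability $\|W_1-x\|\le2\sigma$, so the laws at times $1$ and $2$ have constant overlap. Then (13) gives $\omega^2\le C\epsilon$, which settles the case $|\omega|\ge1/N$.

For $0<|\omega|<1/N$, consider the $N+1$ times $j\lceil1/(N|\omega|)\rceil$, $0\le j\le N$. They are at most $2/|\omega|$, and their phases are $1/N$ apart or more. Two of the corresponding laws give mass at least $1/N$ to the same cell. One step later they overlap by at least $1/(2N)$, and (13) gives $|\omega|\le CN^3\epsilon$. This proves (12).

Finally, for $t\ge1$, integrate by parts once in
$$P^{t+1}-P^t=\frac1{2\pi i}\oint_{|z|=1+1/t}z^t(z-1)(z-P)^{-1}dz.$$
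By (12), the derivative of $(z-1)(z-P)^{-1}$ has norm at most $CN^6/|z-1|$. So $\|P^{t+1}-P^t\|\le CN^6\log(2t)/t$. Substituting in (11) and (10) gives $|p'(\theta)|\le CN^7\Lambda^5/n\le C\Lambda^{14d+5}/n$. Integrating over $\theta\in[0,1]$ completes the proof. ∎
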